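# A SHORT PROOF THAT LINE PLAN CAPACITY IS AS HARD TO APPROXIMATE AS MAX CLIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puhl and Stiller showed that the *Path Constrained Network Flow* (PCN) problem with one source, one sink and unit capacities is equivalent to MAX CLIQUE under L-reductions with constants $\alpha=\beta=1$. We give a short proof in which no path has to be routed. The arcs of the network are the cells of the adjacency matrix, and the paths are its rows. The network is planar and has treewidth 1, or at most 2 if parallel arcs are forbidden. The same construction yields their hardness results for the integrality gap, the duality gap, and grids with arbitrary capacities.

## 1. Introduction

**Motivation.** A line planner chooses frequencies for the lines of a given pool, subject to upper capacities on the tracks. Puhl and Stiller [11] asked how much such a plan can carry. Their main theorem says that this question is exactly as hard to approximate as MAX CLIQUE, already when all lines have the same two terminals and all capacities are 1.

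To prove this, one represents each vertex of a graph by a path and lets two paths share an arc when their vertices are not adjacent. The work lies in connecting the shared arcs to source-sink paths without creating further overlaps. We show that this step can be dropped: with one arc for each cell of the adjacency matrix, suitably placed, the paths are already there.

**Related Work.** The PCN problem is Problem ND34 of Garey and Johnson [6]. The reduction in [11] starts from $n$ disjoint paths and treats the non-edges one after another, each time diverting one path onto another through newly inserted arcs. Variants for chain graphs and grids are indicated by figures, and the two gap problems are settled by a separate construction from 3SAT. The journal version is [2]; our theorem numbers and comparisons refer to [11]. For undirected paths without common terminals, Golumbic, Lipshteyn and Stern [7] showed that every graph is the edge intersection graph of paths in a grid, and Xu and Zhang [12] proved inapproximability of the corresponding packing problem.

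The ingredients of our proof are classical. Representing a vertex by the pairs that contain it is a standard device for set intersection graphs [4]. It underlies the equivalence of MAX CLIQUE and SET PACKING [8, 1], and our converse reduction is the usual one from that equivalence. The closest earlier idea comes from the product dimension of graphs [10, 9], where vertices are encoded by vectors that differ in all coordinates exactly when the vertices are adjacent. The color classes of an edge coloring of the complement can serve as such coordinates (see [5, Section 6.1]). Edge colorings play a similar role in hardness proofs for multidimensional matching [3]. We use the well-known round-robin coloring, which gives the pair $\{u,v\}$ the color $u+v \bmod n$. Our contribution is the observation that this encoding, read as a network, is the entire reduction.

**Definition of the PCN Problem.** All paths are simple and directed, and we identify a path with its set of arcs. As in the chain graphs of [11], parallel arcs are allowed unless we say otherwise.

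**Definition 1.1.** An instance of the *$(s,t)$-PCN problem* consists of a directed graph $D=(N,A)$, capacities $c:A\to\mathbb N$, two distinct nodes $s,t$, and an explicitly listed set $\mathcal P$ of $(s,t)$-paths. The task is to find $y:\mathcal P\to\{0,1,2,\dots\}$ maximizing $\sum_{p\in\mathcal P}y(p)$ subject to
$$\sum_{p\in\mathcal P:\,a\in p}y(p)\le c(a)\qquad\text{for all }a\in A.$$
The decision version asks whether a given value $K$ can be reached. The case $c\equiv 1$ is called *$(s,t)$-PCN$_1$*.

Thus a feasible solution of $(s,t)$-PCN$_1$ is a set of pairwise arc disjoint paths of $\mathcal P$, and its value is its cardinality.

**Results and Techniques.** We prove the main theorem of [11] in both directions and with the same constants (Theorem 2.1). The proof uses no outside result. It needs no detours, no connecting arcs and no successive rerouting. The network has $n+1$ nodes and at most $n^2$ arcs, and the input graph only decides which pairs of parallel arcs are merged.

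The other hardness results of [11] follow from this one network. We do not treat the algorithmic results of that paper.

**Structure of this Paper.** Section 2 contains the reduction and its consequences for general networks. Section 3 deals with special graph classes.

## 2. Complexity and Inapproximability

Recall that an *L-reduction* with constants $\alpha,\beta$ consists of two polynomial-time maps. The first sends an instance $x$ to an instance $x'$ with $\mathrm{OPT}(x')\le\alpha\,\mathrm{OPT}(x)$. The second turns each feasible solution of $x'$ into one of $x$ whose absolute error is at most $\beta$ times as large. Hence $\alpha=\beta=1$ is achieved whenever the feasible solutions of $x$ and $x'$ correspond to each other by a value preserving, polynomial-time bijection.

**Theorem 2.1** ([11, Theorem 2.4]). *MAX CLIQUE and $(s,t)$-PCN$_1$ are L-reducible to each other with $\alpha=\beta=1$.*

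*Proof.* Let $G$ be a graph on $V=\{1,\dots,n\}$. Take the nodes $s=0,1,\dots,n=t$. For each $(u,v)\in V\times V$ draw an arc
$$a_{uv}\ \text{ from }k-1\text{ to }k,\qquad\text{where }k\in\{1,\dots,n\}\text{ and }k\equiv u+v \pmod n .$$
For fixed $u$ every $k$ occurs exactly once, so the row $p_u=\{a_{u1},\dots,a_{un}\}$ is an $(s,t)$-path. Let $\mathcal P=\{p_1,\dots,p_n\}$.

The arcs $a_{uv}$ and $a_{vu}$ are parallel. Merge them into one arc whenever $u\neq v$ are not adjacent in $G$. The rows were disjoint before, and each arc takes part in at most one merger. So $p_u$ and $p_v$ now share an arc if and only if $u$ and $v$ are not adjacent. Therefore $C\mapsto\{p_u:u\in C\}$ is a value preserving bijection from the cliques of $G$ to the feasible solutions.

Conversely, given an $(s,t)$-PCN$_1$ instance, take $\mathcal P$ as a vertex set and join two paths if they are arc disjoint. The cliques of this graph are the feasible solutions. Both constructions take polynomial time. □

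| | $0\to1$ | $1\to2$ | $2\to3$ | $3\to4$ |
|---|---|---|---|---|
| $p_1$ | $\boxed{a_{14}}$ | $a_{11}$ | $a_{12}$ | $\boxed{a_{13}}$ |
| $p_2$ | $a_{23}$ | $\boxed{a_{24}}$ | $a_{21}$ | $a_{22}$ |
| $p_3$ | $a_{32}$ | $a_{33}$ | $a_{34}$ | $\boxed{a_{31}}$ |
| $p_4$ | $\boxed{a_{41}}$ | $\boxed{a_{42}}$ | $a_{43}$ | $a_{44}$ |

FIGURE 1. The instance for the graph with edges $12$, $23$, $34$. Two boxed entries in the same column are one arc.

We write $D_G$ for the instance built from $G$. Subdividing every arc removes all parallel arcs and does not change which paths intersect. So the theorem also holds for simple digraphs, with at most $2n^2$ arcs.

For the consequences we use two known facts. Deciding whether a graph has a clique of a given size is **NP**-complete (Karp [8]). For every $\epsilon>0$, approximating MAX CLIQUE on $n$ vertices within $n^{1-\epsilon}$ is **NP**-hard (Zuckerman [13]).

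**Corollary 2.2** (cf. [11, Theorem 2.1 and Corollary 2.5]). *The decision version of $(s,t)$-PCN$_1$ is strongly **NP**-complete. For every $0<\epsilon<\frac12$ it is **NP**-hard to approximate $(s,t)$-PCN$_1$ within $|\mathcal P|^{1-\epsilon}$, and also within $|A|^{1/2-\epsilon}$. These statements hold for simple digraphs as well. If parallel arcs are allowed, approximation within $|N|^{1-\epsilon}$ is **NP**-hard, too.*

*Proof.* A set of $K$ arc disjoint paths is a certificate, and the reduction needs only unit capacities and $K\le n$. This gives the first claim.

With or without subdivision we have $|\mathcal P|=n$ and $|A|\le2n^2$. Without subdivision $|N|=n+1$. So for large $n$ each of the stated factors is at most $n^{1-\epsilon/2}$, and Zuckerman's theorem applies. □

Next we turn to the gaps. For an $(s,t)$-PCN$_1$ instance let $\nu$ be the optimum, $\nu^*$ the optimum over real $y\ge0$, and $\tau$ the least number of arcs meeting all paths of $\mathcal P$. Weak duality gives $\nu\le\nu^*\le\tau$.

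**Theorem 2.3** (cf. [11, Theorems 2.2 and 2.3]). *For $(s,t)$-PCN$_1$, deciding whether $\nu=\nu^*$ and deciding whether $\nu=\tau$ are both **NP**-complete.*

*Proof.* The first equality is certified by an integral solution of value $\nu^*$, a number computable by linear programming. The second is certified by a solution together with an equally large set of arcs meeting all paths.

For hardness, take a 3SAT formula with $m$ clauses of three literals each. Following Karp [8], let $G$ have a vertex for each occurrence of a literal, and join two occurrences if they lie in different clauses and are not complementary. Then $G$ has a clique of size $m$ if and only if the formula is satisfiable.

Add to $D_G$ parallel arcs $b_1,\dots,b_m$ from $t$ to a new sink, and extend the three paths of clause $j$ by $b_j$. These three paths already intersected pairwise, so $\nu$ is still the clique number of $G$. No arc lies on more than three paths, so $y\equiv\frac13$ is feasible and has value $m$. The arcs $b_1,\dots,b_m$ meet all paths. Hence $\nu^*=\tau=m$, and each of the two equalities holds exactly when the formula is satisfiable. □

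Theorem 2.3 of [11] is worded for a positive duality gap. The **NP**-complete question is whether the gap is zero, as stated in the introduction of that paper.

## 3. Planar Graphs, Bounded Treewidth and Grids

The first two classes need no new construction.

**Corollary 3.1** (cf. [11, Theorem 3.2 and Corollary 3.3]). *Theorem 2.1 and Corollary 2.2 hold for planar networks of treewidth 1 with parallel arcs. Except for the factor $|N|^{1-\epsilon}$, they also hold for simple planar networks of treewidth at most 2.*

*Proof.* All arcs of $D_G$ join consecutive nodes. So the network is planar, and the bags $\{k-1,k\}$, arranged along a path, form a tree-decomposition. Subdivision preserves planarity. For a node $x$ subdividing an arc from $k-1$ to $k$, attach the bag $\{k-1,k,x\}$ to the bag $\{k-1,k\}$. □

For grids we drop the restriction to unit capacities, as is done in [11].

**Theorem 3.2** (cf. [11, Theorem 3.4]). *MAX CLIQUE is L-reducible with $\alpha=\beta=1$ to the $(s,t)$-PCN problem on directed grids with arbitrary capacities.*

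*Proof.* Take a grid with $n$ rows and $2n$ columns. Direct the rows to the right, the odd columns downwards and the even columns upwards. Let $s$ and $t$ be the top left and top right corners.

For each $k$, the network $D_G$ has at most $n$ arcs from $k-1$ to $k$. Identify them with distinct grid arcs from column $2k-1$ to column $2k$, and give these capacity 1. All other grid arcs get capacity $n$.

For $k=1,\dots,n$, the new path $p_u$ descends from the top of column $2k-1$, crosses on its $k$-th arc of $D_G$, and ascends to the top of column $2k$. If $k<n$, it then moves one step to the right.

The arcs taken from $D_G$ impose the same constraints as before. In particular they force $y\le1$, so no other arc carries more than $n$. Hence the feasible solutions are those of $D_G$, and they correspond to the cliques of $G$. □
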